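\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\algnewcommand\OUTPUT{\item[\textbf{OUTPUT:}]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\HOSVD}{HOSVD}
\newcommand{\F}{\mathrm F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sharp Bias--variance Tradeoff in Tensor Estimation\\ in Polynomial Time}
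\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=X^*+Z\in\R^{p\times p\times p}$, where $X^*$ is an arbitrary tensor and $Z$ has independent $\mathcal N(0,\kappa^2)$ entries with $\kappa$ known. We construct a polynomial-time estimator such that, with high probability,
\[
\|\widehat X-X^*\|_\F^2\le\min_{1\le r\le p}\Big\{\xi_{(r,r,r)}^2+C\kappa^2\big(r^3+rp^{3/2}\big)\Big\},
\]
where $\xi_{(r,r,r)}$ is the distance from $X^*$ to the tensors of Tucker rank at most $(r,r,r)$. The constant in front of the bias is \textbf{exactly one}, and nothing is assumed about $X^*$. The bias--variance theorem of Kumar et al.\ (2025) has an unspecified constant there and needs a spectral gap in every unfolding. If tensor PCA is hard, our variance term is optimal up to a factor $p^{o(1)}$ at every rank, even for exactly low-rank signals. We also give bounds for unequal dimensions and ranks and for every order $d$. For $d\ge5$ we give low-degree evidence that the constant one forces a polynomially larger variance term than the constant $1+\epsilon$ does. A companion result for sub-Gaussian noise recovers the rate of Kumar et al.\ with no gap condition.
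\end{abstract}

\section{Introduction}
A low-rank model for a matrix or a tensor is usually an approximation. The error of an estimator then has two parts: the bias, which is the distance from the signal to the model, and a variance term. An oracle inequality bounds the error by these two parts, and it is called \emph{sharp} if the bias appears with constant one. The constant matters because the bias can be far larger than the variance. Only a sharp inequality says that the estimator is as good as the best low-rank approximation up to an additive term that is independent of the signal.

For matrices, soft thresholding of singular values satisfies a sharp oracle inequality with the optimal variance term \citep{KLT}. Applied to an unfolding of a $p\times p\times p$ tensor at Tucker rank $(r,r,r)$, it has variance term $\kappa^2rp^2$. Methods that use the tensor structure have smaller variance \citep{ZX}, but the standard ones lose a factor in the bias. The higher-order SVD (HOSVD) of \citet{DDV} and its iterative refinements can lose a factor equal to the order of the tensor even without noise \citep{FG}, and best rank-one approximation is NP-hard \citep{HL}. Allowing a larger output rank reduces the factor to $1+\epsilon$ in noiseless problems \citep{SWZ}.

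Our starting point is the main theorem of \citet[Theorem~3]{K}. For i.i.d.\ sub-Gaussian noise they prove that a one-step HOSVD estimator obeys
\begin{equation}\label{eq:K}
\|\widetilde X-X^*\|_\F^2\le C\Big\{\xi_{(r_1,r_2,r_3)}^2+\kappa^2\Big(r_1r_2r_3+\sum_kp_kr_k\Big)\Big\},
\end{equation}
provided that each unfolding $\M_k(X^*)$ satisfies
\begin{equation}\label{eq:gap}
\{\sigma_{r_k}(\M_k(X^*))-\sigma_{r_k+1}(\M_k(X^*))\}^2\ge C_{\rm gap}\kappa^2\Big(\sqrt{p_1p_2p_3r_{\max}}+r_{\max}\sum_jp_j\Big).
\end{equation}
\citet{LW} analyze the same algorithm without a gap, for signals that are very close to tensors of polylogarithmic rank. They obtain squared error $\widetilde O(p^{d/2})$ at order $d$ and a matching conditional lower bound. The closest sharp inequality we know is that of \citet{FR}, for the different problem of tensor completion from $n$ entries. It competes with orthogonally decomposable tensors of rank $r$ and has excess risk $\widetilde O(r^2p^{3/2}/n)$.

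To our knowledge, $\kappa^2rp^2$ was the smallest variance term available in polynomial time for a sharp inequality against Tucker approximations. This paper contains the following results.
\begin{itemize}[leftmargin=*]
\item \textbf{Constant one for arbitrary signals.} Under Gaussian noise of known level, one polynomial-time estimator satisfies a sharp oracle inequality at all Tucker ranks at once. For equal dimensions and ranks its variance term is $\kappa^2(r^3+rp^{3/2})$, with no logarithmic factor (Theorem~\ref{thm:main}).
\item \textbf{Optimality.} If tensor PCA is hard, this term cannot be lowered by a power of $p$ at any rank (Theorem~\ref{thm:lower}).
\item \textbf{Sub-Gaussian noise.} At every order, a variant of one-step HOSVD has bias constant $1+\epsilon$. It attains \eqref{eq:K} when \eqref{eq:gap} is replaced by a weaker lower bound on $\sigma_{r_k}$ alone (Theorem~\ref{thm:sub}).
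\item \textbf{The price of the constant one.} The sharp inequality extends to every order (Corollary~\ref{cor:d}). From order five on, a low-degree lower bound indicates that it must have a larger variance term than the $1+\epsilon$ inequality (Theorem~\ref{thm:price}).
\end{itemize}

\subsection{Notation}
\textbf{Matrices}: We write $\|M\|$, $\|M\|_\F$ and $\sigma_j(M)$ for the operator norm, the Frobenius norm and the $j$th largest singular value, which is zero beyond the rank. Projections are orthogonal, $\preceq$ is the semidefinite order, and scalar functions act on symmetric matrices through their eigenvalues. The partial trace of a matrix $M$ on $\R^{p_1}\otimes\R^{p_2}$ is $\tr_2M=\sum_i(I\otimes v_i)^\top M(I\otimes v_i)$, where $(v_i)$ is any orthonormal basis of $\R^{p_2}$.

\medskip\noindent\textbf{Tensors}: For tensors in $\R^{p_1\times\dots\times p_d}$ put $N=\prod_kp_k$, $p=\max_kp_k$ and $p_{\min}=\min_kp_k$. We identify tensors with vectors in $\R^N$, so that $(A_1\otimes\dots\otimes A_d)B=B\times_1A_1\cdots\times_dA_d$. The mode-$k$ unfolding is $\M_k(B)$, and $A_{-k}=\bigotimes_{j\ne k}A_j$. A rank vector $\br$ has integer entries $1\le r_k\le p_k$, and $\mathcal T_\br$ is the set of tensors whose $k$th unfolding has rank at most $r_k$ for every $k$. Put
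\[
\xi_\br=\min_{A\in\mathcal T_\br}\|X^*-A\|_\F,\qquad \df(\br)=\prod_kr_k+\sum_kp_kr_k,\qquad \|B\|_\br=\max_{A\in\mathcal T_\br,\ \|A\|_\F\le1}\ip BA .
\]
Equivalently, $\|B\|_\br$ is the maximum of $\|(\bigotimes_kP_k)B\|_\F$ over projections $P_k$ of rank at most $r_k$. Thus $\xi_\br^2=\|X^*\|_\F^2-\|X^*\|_\br^2$. The truncated HOSVD satisfies $\HOSVD_\br(B)\in\mathcal T_\br$ and $\|\HOSVD_\br(B)-B\|_\F\le\sqrt d\,\|A-B\|_\F$ for every $A\in\mathcal T_\br$ \citep{DDV}.

\medskip\noindent\textbf{Random variables}: A \emph{copy of $x$ with variance $v$} is a random tensor with law $\mathcal N(x,vI_N)$. One such copy can be split into independent copies with variances $v_i$ whenever $\sum_i1/v_i\le1/v$ (Lemma~\ref{lem:split}). The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$.

\medskip\noindent\textbf{Universal constants}: The letter $C$ denotes a universal constant and $C_d$ a constant depending only on $d$. Both may change between lines. We fix $\gamma=10^{-7}$ and $c_0=\gamma/520$.

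\section{Sharp bias--variance tradeoff in third-order tensor estimation}\label{sec:three}
In this section
\begin{equation}\label{eq:model}
Y=X^*+Z\in\R^{p_1\times p_2\times p_3},\qquad Z\sim\mathcal N(0,\kappa^2I_N),
\end{equation}
where $\kappa$ is known and $X^*$ is arbitrary. Our variance term is
\[
\psi(\br)=r_1r_2r_3+p\min\big\{\sqrt{p_1r_2r_3},\ \sqrt{r_1p_2r_3},\ \sqrt{r_1r_2p_3}\big\}.
\]

The estimator repeatedly improves its current value by filtering the residual. A \emph{filter} is an $N\times N$ matrix $W$ with $0\preceq W\preceq I$. Its \emph{value} for a tensor $x$ is
\[
\val_x(W)=\frac{\ip x{Wx}^2}{\ip x{Wx}+\|W\|_\F^2}\qquad(0/0=0).
\]
If $y$ is a copy of $x$ with variance one, a suitable multiple of $Wy$ has risk at most $\|x\|_\F^2-\val_x(W)$.

Algorithm~\ref{alg:filter} searches for a filter of large value. It maintains a weight matrix $0\preceq Q\preceq I$ on one mode, written here as mode $3$. Given $Q$, two tensors $y,y'$ and numbers $a,q>0$, define for $k=1,2$
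\begin{equation}\label{eq:G}
\Gamma_k(w)=\M_k(w\times_3Q)\M_k(w\times_3Q)^\top,\qquad\theta=aq^2,\qquad G_k=I+\Gamma_k(y)/\theta .
\end{equation}
Let $\mathcal K$ be the set of matrices $H\succeq0$ on $\R^{p_1}\otimes\R^{p_2}$ such that, for all symmetric $A$ and $B$,
\begin{equation}\label{eq:Kset}
\big|\ip H{A\otimes B}-\ip{y'}{(A\otimes B\otimes Q)y}\big|\le8aq\,\|AG_1^{1/2}\|_\F\,\|BG_2^{1/2}\|_\F .
\end{equation}
Let $\phi_\mu$ be the Huber function, equal to $u^2/(2\mu)$ for $|u|\le\mu$ and to $|u|-\mu/2$ otherwise. Condition \eqref{eq:Kset} is one operator norm bound on a bilinear form between two Euclidean spaces. Minimizing $\tr\phi_\mu(H)$ over $\mathcal K$ is therefore a semidefinite program of polynomial size. As usual, we treat such programs and eigendecompositions as polynomial-time operations.

\begin{algorithm}[H]
\caption{Filter search}\label{alg:filter}
\begin{algorithmic}
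\INPUT A copy $y$ with variance one; a rank vector $\br$.
\State Relabel the modes so that $p_3/r_3=\min_kp_k/r_k$. Set $m\gets\lceil\log_4(p_3/r_3)\rceil$ and $\mathcal W\gets\{I_N\}$.
\State Split $y$ into independent copies $y_t,y_t'$ with variance $8\cdot2^{t/2}$, for $t=0,\dots,m$.
\For{$\lambda\in\{1,2,4,\dots\}\cap[1,N]$}
\State $Q\gets I_{p_3}$.
\For{$t=0,\dots,m$, with the roles of modes $1$ and $3$ exchanged when $t$ is odd,}
\State $a\gets192\cdot2^{t/2}p$,\quad $q\gets2^{m-t}\sqrt{r_3}$,\quad $\nu\gets\lambda/r_1$,\quad $\mu\gets\nu/r_2$.
\State Form $G_1,G_2,\mathcal K$ from $Q,y_t,y_t'$. If $\mathcal K$ is empty, go to the next $\lambda$.
\State $\Pi_k\gets$ the projection onto $r_k$ leading eigenvectors of $G_k$, for $k=1,2$.
\State $\widetilde H\gets$ a minimizer of $\tr\phi_\mu$ over $\mathcal K$;\quad $M\gets\min\{\widetilde H/\mu,1\}$;\quad $S\gets\widetilde H-\mu M$.
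\State Add $\Pi_1\otimes I\otimes Q^2$, $I\otimes\Pi_2\otimes Q^2$ and $M\otimes Q$ to $\mathcal W$.
\State $D\gets\mu\sqrt{r_2}\,\{\tr_2(M^2)\}^{1/2}+\tr_2S$;\quad $Q\gets D(D+\nu I)^{-1}$, a weight on mode $1$.
\EndFor
\EndFor
\OUTPUT The list of filters $\mathcal W$.
\end{algorithmic}
\end{algorithm}

Call $\br$ \emph{admissible} if $\max_kr_k^2\le r_1r_2r_3$. If $\br$ is not admissible, lowering its largest entry to the product of the other two makes it admissible and does not change $\mathcal T_\br$.

\begin{algorithm}[H]
\caption{Boosted filtering}\label{alg:boost}
\begin{algorithmic}
\INPUT Tensor $Y$; noise level $\kappa$.
\State $J\gets\lceil c_0^{-1}\log N\rceil$;\quad $\kappa_j^2\gets12c_0^{-1}(1-c_0/2)^{j-J}\kappa^2$ for $j=1,\dots,J$.
\State Split $Y$ into independent copies: $V_0$ with variance $2\kappa^2$, and $Y_j^{(1)},Y_j^{(2)},Y_j^{(3)}$ with variance $\kappa_j^2$.
\For{$j=1,\dots,J$}
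\State $y^{(i)}\gets Y_j^{(i)}-V_{j-1}$ for $i=1,2,3$.
\State $\mathcal W\gets$ the union, over admissible $\bs$, of the outputs of Algorithm~\ref{alg:filter} on $(y^{(1)}/\kappa_j,\bs)$.
\State List the tensors $Wy^{(2)}$ for $W\in\mathcal W$, and $\HOSVD_\br(V_{j-1})-V_{j-1}$ for all $\br$.
\State $\mathcal U\gets$ the nonzero tensors in this list, scaled to unit Frobenius norm.
\State $\widehat u\gets\arg\max_{u\in\mathcal U}|\ip{y^{(3)}}u|$;\quad $V_j\gets V_{j-1}+\ip{y^{(3)}}{\widehat u}\,\widehat u$.
\EndFor
\OUTPUT $\widehat X\gets V_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under \eqref{eq:model}, Algorithm~\ref{alg:boost} runs in time polynomial in $N$. For every $X^*$, with probability at least $1-Ce^{-p}$,
\begin{equation}\label{eq:main}
\|\widehat X-X^*\|_\F^2\le\min_\br\big\{\xi_\br^2+C\kappa^2\psi(\br)\big\}.
\end{equation}
The same bound holds for $\E\|\widehat X-X^*\|_\F^2$.
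\end{theorem}

\noindent\textbf{Adaptivity in Theorem~\ref{thm:main}.} The algorithm takes no rank as input. Since there is no gap condition, the minimum in \eqref{eq:main} runs over all rank vectors, including those at which the singular values are tied or are below the noise level.

\medskip\noindent\textbf{Bias--variance tradeoff.} For equal dimensions and ranks, the error exceeds $\xi_\br^2$ by at most $C\kappa^2(r^3+rp^{3/2})$, however large $\xi_\br$ is. This improves on the $\kappa^2rp^2$ of matrix soft thresholding by a factor of order $\min\{\sqrt p,\,p^2/r^2\}$. For $p_3=1$, \eqref{eq:main} is the sharp matrix bound $\xi^2+C\kappa^2r(p_1+p_2)$.

\medskip\noindent\textbf{Proof techniques.} Suppose that the current estimate has squared error $\xi_\br^2+\Delta$. We show that either a step along its HOSVD correction gains a constant fraction of $\Delta$, or the residual has a low-rank component with energy of order $\Delta$. The rest of the residual may mask this component, so we cannot count on finding it. The main point is that a mask must itself carry energy that some filter can recover. The following proposition makes this precise.

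\begin{proposition}\label{prop:filter}
There is a universal $C_1\ge16/\gamma$ with the following property. Let $y$ be a copy of $x$ with variance one, let $\br$ be admissible, and suppose $\|x\|_\br^2\ge C_1\psi(\br)$. With probability at least $1-5(m+1)e^{-2p}$, Algorithm~\ref{alg:filter} lists a filter $W$ with $\val_x(W)\ge\gamma\|x\|_\br^2$.
\end{proposition}

Several ingredients are classical. The outer loop is a form of $L_2$ boosting \citep{BY}, and the splitting of Gaussian observations is standard \citep[e.g.][]{Nem}. Reading a matrix as a bilinear form on Kronecker factors is the rearrangement of \citet{VP}; related matrices appear in tensor PCA \citep{HSS}. Minimizing over the confidence set $\mathcal K$ follows the idea of the Dantzig selector \citep{CT}.

\begin{remark}[The rank of $\widehat X$]
The output need not have low rank. An estimator with values in $\mathcal T_\br$ and error $\xi_\br^2+C\kappa^2\psi(\br)$ would, for small $\kappa$, compute best low-rank approximations to any accuracy. That problem is NP-hard \citep{HL}.
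\end{remark}

The term $rp^{3/2}$ is larger than the term $rp$ in \eqref{eq:K}. The next result indicates that this is unavoidable once all conditions on $X^*$ are dropped. In \emph{tensor PCA} \citep{MR} one must distinguish a standard Gaussian $p\times p\times p$ tensor from the same tensor plus $\beta\,u_1\otimes u_2\otimes u_3$, where the $u_k$ are independent uniform unit vectors. The standard conjecture is that no polynomial-time test has vanishing error probabilities when $\beta^2\le p^{3/2-\delta}$ for a fixed $\delta>0$; see \citet{HSS,ZX,KWB} for evidence.

\begin{theorem}[Computational lower bound]\label{thm:lower}
Let $p_1=p_2=p_3=p\to\infty$, let $1\le r\le p$, and fix $\delta\in(0,1/2)$. Suppose that a randomized polynomial-time estimator satisfies
\[
\sup_{X^*\in\mathcal T_{(r,r,r)}}\PP\big(\|\widehat X-X^*\|_\F^2>\kappa^2rp^{3/2-\delta}\big)\to0 .
\]
Then tensor PCA with $\beta^2=p^{3/2-\delta/2}$ has a polynomial-time test with vanishing error probabilities.
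\end{theorem}

\noindent\textbf{Tightness.} Theorem~\ref{thm:lower} is a short direct-sum reduction, which supplies the factor $r$ in a lower bound of the kind proved by \citet{LW}. Also, $\mathcal T_{(r,r,r)}$ contains a linear space of dimension $r^3$, so every estimator has worst-case risk at least $\kappa^2r^3$ on it. Both lower bounds concern signals with no bias. Thus, for equal dimensions and ranks, allowing arbitrary signals and insisting on the constant one costs nothing in the exponent of the variance term.

\section{Bias--variance tradeoff in tensor estimation of any order}\label{sec:any}
Now let $Y=X^*+Z\in\R^{p_1\times\dots\times p_d}$ with $d\ge2$. Grouping modes extends Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:d}
Let all $p_k=p$, and let $Z\sim\mathcal N(0,\kappa^2I_N)$ with $\kappa$ known. There is a polynomial-time estimator such that for every $X^*$, with probability at least $1-Ce^{-p}$,
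\[
\|\widehat X-X^*\|_\F^2\le\min_r\big\{\xi_{(r,\dots,r)}^2+C\kappa^2\big(r^d+r^{\lceil d/3\rceil}p^{d/2}\big)\big\}.
\]
\end{corollary}

If a bias constant slightly above one is acceptable, a simpler method works, and it needs neither Gaussian noise nor the value of $\kappa$. It differs from the algorithm of \citet{LW} and \citet{K} in that it enlarges the ranks and keeps the first subspaces.

\begin{algorithm}[H]
\caption{Enlarged one-step HOSVD}\label{alg:hosvd}
\begin{algorithmic}
\INPUT Tensor $Y$; rank vector $\br$; accuracy $0<\epsilon\le1/(2\sqrt d)$. Each line is run for $k=1,\dots,d$.
\State $R_k\gets\min\{p_k,\ r_k+\lceil r_k/\epsilon^2\rceil\}$.
\State $P_k^{(0)}\gets$ the projection onto $R_k$ leading eigenvectors of $\M_k(Y)\M_k(Y)^\top$.
\State $P_k^{(1)}\gets$ the projection onto $R_k$ leading eigenvectors of $\M_k(Y)P^{(0)}_{-k}\M_k(Y)^\top$.
\State $\widehat P_k\gets$ the projection onto the sum of the ranges of $P_k^{(0)}$ and $P_k^{(1)}$.
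\OUTPUT $\widetilde X\gets(\widehat P_1\otimes\dots\otimes\widehat P_d)Y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sub}
Let the entries of $Z$ be i.i.d.\ with mean zero and $\psi_2$-norm at most $\kappa$. For a sufficiently large universal $C_2$, let
\[
n_k=\#\big\{j\le r_k:\ \sigma_j^2(\M_k(X^*))<C_2\epsilon^{-2}\kappa^2(\sqrt N+p_k)\big\}.
\]
For every $X^*$, with probability at least $1-C_de^{-p_{\min}}$, the output of Algorithm~\ref{alg:hosvd} satisfies
\[
\|\widetilde X-X^*\|_\F\le(1+C_d\epsilon)\,\xi_\br+C_d\,\kappa\Big\{\df(R_1,\dots,R_d)+\sqrt N\sum_kn_k\Big\}^{1/2}.
\]
\end{theorem}

\noindent\textbf{No gap in Theorem~\ref{thm:sub}.} Take $d=3$ and $\epsilon=1/4$. If $\sigma_{r_k}^2(\M_k(X^*))\ge16C_2\kappa^2(\sqrt N+p_k)$ for each $k$, then every $n_k$ vanishes and we obtain \eqref{eq:K}. This hypothesis follows from \eqref{eq:gap} with a large $C_{\rm gap}$, and it involves neither $\sigma_{r_k+1}$ nor $r_{\max}$. For general $d$ we obtain, again without gaps, the rate that \citet{K} propose in their discussion.

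\begin{remark}[One estimator for both bounds]\label{rem:both}
Under \eqref{eq:model}, compute polynomially many estimates $\widetilde X$ from $V_0$, for example by Algorithm~\ref{alg:hosvd} at all ranks. Add the directions $\widetilde X-V_{j-1}$ to the list in Algorithm~\ref{alg:boost}. With probability at least $1-Ce^{-p}$, the output then satisfies both \eqref{eq:main} and $\|\widehat X-X^*\|_\F^2\le\min_{\widetilde X}\|\widetilde X-X^*\|_\F^2+C\kappa^2p$.
\end{remark}

Since $n_k\le r_k$, any fixed bias constant above one is attainable for all signals with variance term of order $\kappa^2(r^d+rp^{d/2})$. Corollary~\ref{cor:d} has a higher power of $r$. We give evidence that such a loss is real.

\begin{theorem}[The price of the constant one]\label{thm:price}
Fix integers $0\le j<d$ and a number $\delta>0$. Let all $p_k=p$ and $r\le p$, and suppose that both $r$ and
\[
T=p^{-\delta}\min\big\{r^{2j}p^{d-2j},\ r^{(j+1)/2}p^{d/2},\ r^{d/4}p^{d/2}\big\}
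\]
tend to infinity. There are laws $\PP_0,\PP_1$ on $\R^N$, with i.i.d.\ Gaussian entries under $\PP_0$, that have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Uniformly over polynomials $f$ of degree at most $p^{\delta/d}$, we have $\E_1f\le(1+o(1))(\E_0f^2)^{1/2}$.
\item Suppose that, under Gaussian noise, a randomized polynomial-time estimator satisfies
\[
\sup_{X^*}\PP\big(\|\widehat X-X^*\|_\F^2>\xi^2_{(r,\dots,r)}+\kappa^2T/8\big)\to0 .
\]
Then a polynomial-time test distinguishes $\PP_0$ from $\PP_1$ with vanishing error probabilities.
\end{enumerate}
\end{theorem}

\noindent\textbf{Order three against higher orders.} Part (a) is the usual low-degree evidence that the test in (b) does not exist \citep{KWB}. It is not a proof of hardness against all algorithms. For $d\ge5$, take $j=2$ and $r=\lceil p^{d/(2d-2)}\rceil$, so that $r^d\asymp rp^{d/2}$. Then
\[
T\gtrsim p^{-\delta}\min\{(p/r)^{d-4},r^{1/4}\}\,(r^d+rp^{d/2}),
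\]
which for small $\delta$ exceeds the variance term of Theorem~\ref{thm:sub} by a power of $p$. For $d\ge4$, the choice $j=\lfloor d/4\rfloor$ gives $T\ge r^{d/8}p^{d/2-\delta}$. On this evidence, the exponent of $r$ in front of $p^{d/2}$ in Corollary~\ref{cor:d} must grow linearly in $d$.

\section{Discussion}
For third-order tensors, a polynomial-time estimator can match the best Tucker approximation of an arbitrary signal up to an additive term. For equal dimensions and ranks, that term is the one already needed for exactly low-rank signals. Theorem~\ref{thm:price} indicates that this fails from order five on. The constants in Algorithms~\ref{alg:filter} and~\ref{alg:boost} were chosen for the proofs and are far from practical, and we report no experiments.

\medskip\noindent\textbf{Future work.} \emph{(i) Other noise.} Theorem~\ref{thm:main} relies on Gaussian splitting with known $\kappa$. For general sub-Gaussian noise we obtain only the constant $1+\epsilon$. \emph{(ii) Other shapes and orders.} We do not know the optimal variance term of a sharp inequality for very unequal dimensions or ranks, or for growing ranks when $d\ge4$. In particular, we do not know whether $r^4+rp^2$ is attainable at order four.

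\appendix
\section{Proofs in Section~\ref{sec:three}}
Proposition~\ref{prop:filter} is proved in Appendix~\ref{app:filter}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The splittings in the two algorithms are allowed, since $\sum_{t\ge0}2/(8\cdot2^{t/2})<1$ and $\sum_j3/\kappa_j^2\le1/(2\kappa^2)$. There are $N$ rank vectors, so the running time is polynomial.

\medskip\noindent\textbf{Step 1.} Fix $\br$ and $A\in\mathcal T_\br$ with $\|X^*-A\|_\F=\xi_\br$. Let $\bs$ be the admissible version of $(\min\{2r_k,p_k\})_k$. Then $\mathcal T_\bs$ contains all differences of elements of $\mathcal T_\br$, and $\psi(\bs)\le8\psi(\br)$. For any tensor $V$ put
\[
x=X^*-V,\qquad\Delta=\|x\|_\F^2-\xi_\br^2,\qquad h=\HOSVD_\br(V)-V,\qquad\rho=\|A-V\|_\F .
\]
Let $u_h=h/\|h\|_\F$, with $u_h=0$ if $h=0$. We have $\|h\|_\F\le\sqrt3\rho$. The tensor $A-V-h$ lies in $\mathcal T_\bs$ and has norm at most $(1+\sqrt3)\rho$. Therefore
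\begin{align}
\Delta=2\ip x{A-V}-\rho^2&\le2\rho\big\{(1+\sqrt3)\|x\|_\bs+\sqrt3\,|\ip x{u_h}|\big\}-\rho^2\notag\\
&\le20\max\{\|x\|_\bs^2,\ip x{u_h}^2\},\label{eq:dich}
\end{align}
where we used $2\rho z-\rho^2\le z^2$ and $(1+2\sqrt3)^2<20$.

\medskip\noindent\textbf{Step 2.} Consider iteration $j$, condition on the past, and take $V=V_{j-1}$. Rescale so that $\kappa_j=1$. Then $y^{(i)}=x+Z^{(i)}$ with independent standard Gaussian tensors $Z^{(i)}$. Put $b=\max_{u\in\mathcal U}\ip xu^2$.

Suppose that $\|x\|_\bs^2\ge C_1\psi(\bs)$. On the event of Proposition~\ref{prop:filter}, there is $W\in\mathcal W$, independent of $Z^{(2)}$, with $\val_x(W)\ge\gamma\|x\|_\bs^2\ge16p$. Let $s=\ip x{Wx}$, so that $s\ge16p$ and $\|Wx\|_\F^2\le s$. By Gaussian concentration, outside an event of probability $2e^{-2p}$,
\[
\ip x{Wy^{(2)}}\ge s-2\sqrt{ps}\ge\frac s2,\qquad \|Wy^{(2)}\|_\F\le\sqrt s+\|W\|_\F+2\sqrt p\le\frac32\sqrt s+\|W\|_\F .
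\]
The square of the last expression is at most $\frac{13}4(s+\|W\|_\F^2)$. Hence $b\ge\val_x(W)/13\ge\gamma\|x\|_\bs^2/13$.

Whether or not the supposition holds, we thus have $b\ge\frac\gamma{13}\{\|x\|_\bs^2-C_1\psi(\bs)\}$. Also $b\ge\ip x{u_h}^2$. By \eqref{eq:dich},
\begin{equation}\label{eq:b}
b\ge2c_0\Delta-C\psi(\br).
\end{equation}

\noindent\textbf{Step 3.} The set $\mathcal U$ is independent of $Z^{(3)}$. Outside an event of probability $2|\mathcal U|e^{-2p}$, we have $|\ip{Z^{(3)}}u|\le2\sqrt p$ for all $u\in\mathcal U$. Then $|\ip x{\widehat u}|\ge\sqrt b-4\sqrt p$, so $\ip x{\widehat u}^2\ge b/2-16p$. It follows that
\begin{equation}\label{eq:select}
\|X^*-V_j\|_\F^2=\|x\|_\F^2-\ip x{\widehat u}^2+\ip{Z^{(3)}}{\widehat u}^2\le\|x\|_\F^2-b/2+20p .
\end{equation}
Undo the rescaling and write $\Delta_j=\|X^*-V_j\|_\F^2-\xi_\br^2$. Since $\psi(\br)\ge p$, \eqref{eq:b} and \eqref{eq:select} give, whatever the sign of $\Delta_{j-1}$,
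\[
\Delta_j\le(1-c_0)\Delta_{j-1}+C\kappa_j^2\psi(\br).
\]

\noindent\textbf{Step 4.} Outside an event of probability $e^{-2p}$, we have $\Delta_0\le\|V_0-X^*\|_\F^2\le18\kappa^2N$. Summed over all $j$ and $\br$, the exceptional probabilities are at most $e^{-2p}$ times a polynomial in $p$, hence at most $Ce^{-p}$. On the remaining event, for every $\br$,
\[
\Delta_J\le18\kappa^2N(1-c_0)^J+C\kappa^2\psi(\br)\sum_{i\ge0}\Big(\frac{1-c_0}{1-c_0/2}\Big)^i\le C\kappa^2\psi(\br).
\]
This proves \eqref{eq:main}.

For the expectation, the identity in \eqref{eq:select} shows that always
\[
\|\widehat X-X^*\|_\F^2\le\|V_0-X^*\|_\F^2+\sum_j\|Y_j^{(3)}-X^*\|_\F^2 .
\]
Since $\sum_j\kappa_j^2\le C\kappa^2N$, the right side has $L^2$ norm at most $C\kappa^2N^2$. By Cauchy--Schwarz, the exceptional event contributes at most $C\kappa^2N^2e^{-p/2}\le C\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
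Split the tensor PCA observation into independent copies $y^+,y^-$ with variance $2$. Draw independent tensors $s_2,\dots,s_r$ with the law of $s_1=u_1\otimes u_2\otimes u_3$. Run the estimator on $y^++\beta\sum_{i\ge2}s_i$ and put $g=\widehat X-\beta\sum_{i\ge2}s_i$. Reject the null if $\ip{y^-}g>p^{1/10}\|g\|_\F$. Under the null, $y^-$ is centered and independent of $g$, so the rejection probability tends to zero.

Under the alternative, the estimator sees the signal $X^*=\beta\sum_{i\ge1}s_i\in\mathcal T_{(r,r,r)}$, and $g=\beta s_1+E$ with $E=\widehat X-X^*$. The event $\mathcal E=\{\|E\|_\F^2\le2rp^{3/2-\delta}\}$ has probability tending to one. Since $\E\ip{s_1}{s_2}^2=p^{-3}$, the Gram matrix $\Sigma$ of the $s_i$ satisfies $\E\|\Sigma\|\le1+\E\|\Sigma-I\|_\F\le2$. The pairs $(E,s_i)$ all have the same law, so
\[
\E\big[\ip E{s_1}^2\mathbf 1_{\mathcal E}\big]=\frac1r\,\E\Big[\sum_i\ip E{s_i}^2\mathbf 1_{\mathcal E}\Big]\le2p^{3/2-\delta}\,\E\|\Sigma\|=o(\beta^2).
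\]
With probability tending to one, therefore, $\ip g{s_1}\ge\beta/2$ and $\|g\|_\F\le2\beta\sqrt r$. Then $\ip{\beta s_1}g/\|g\|_\F\ge\beta/(4\sqrt r)\ge p^{1/8}/4$. The noise in $y^-$ adds an independent $\mathcal N(0,2)$ variable to this ratio, so the test rejects with probability tending to one.
\end{proof}

\section{Proofs in Section~\ref{sec:any}}

\begin{proof}[Proof of Corollary~\ref{cor:d}]
Let $n=\lceil d/3\rceil$, so that $0\le d-2n\le n$. View $Y$ as a tensor of size $p^n\times p^n\times p^{d-2n}$. Then $\mathcal T_{(r,\dots,r)}$ is contained in $\mathcal T_\bs$ for $\bs=(r^n,r^n,r^{d-2n})$, and $\psi(\bs)\le r^d+p^n(r^{2n}p^{d-2n})^{1/2}=r^d+r^np^{d/2}$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $A\in\mathcal T_\br$ attain $\xi=\xi_\br$, and write $X_k,Y_k,Z_k,A_k$ for the mode-$k$ unfoldings of $X^*,Y,Z,A$. Work on the event of Lemma~\ref{lem:sub} with $s_k=\min\{2R_k,p_k\}$, and let $\tau_k$ be as in that lemma. Put
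\[
\zeta=\|Z\|_\bs\le C_d\kappa\sqrt{\df(R_1,\dots,R_d)},\qquad t_k=\sigma_{R_k+1}(X_k),\qquad\delta_k^2=3t_k^2+4\tau_k .
\]
Since $\sum_{j>r_k}\sigma_j^2(X_k)\le\xi^2$, the choice of $R_k$ gives $r_kt_k^2\le\epsilon^2\xi^2$.

\medskip\noindent\textbf{Step 1.} By \eqref{eq:gram} and the Courant--Fischer formula, every unit vector $u$ with $P_k^{(0)}u=0$ satisfies $\frac12\|X_k^\top u\|^2-\tau_k\le\frac32t_k^2+\tau_k$. Hence
\begin{equation}\label{eq:first}
\|(I-\widehat P_k)X_k\|\le\|(I-P_k^{(0)})X_k\|\le\delta_k .
\end{equation}
The linear space $\{A\times_kG:G\in\R^{p_k\times p_k}\}$ contains $A$ and lies in $\mathcal T_\br$. So $X^*-A$ is orthogonal to it, that is, $(X_k-A_k)A_k^\top=0$. In other words, $X_k$ and $A_k$ agree on the row space of $A_k$.

\medskip\noindent\textbf{Step 2.} Let $U_k\Lambda_kV_k^\top$ be the part of the SVD of $A_k$ with singular values at least $\delta_k/\epsilon$, and let $S_k=U_kU_k^\top$. Put $w_k=r_k-\tr S_k$ and $\omega^2=\sum_kw_k\delta_k^2$. By Step~1, $U_k=X_kV_k\Lambda_k^{-1}$, so $\|(I-P_k^{(0)})S_k\|\le\epsilon$. Also $\|(I-S_k)A_k\|_\F^2\le w_k\delta_k^2/\epsilon^2$. Commuting projections satisfy $I-\prod_kP_k\preceq\sum_k(I-P_k)$. This fact and $V_1=A_1^\top U_1\Lambda_1^{-1}$ give
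\begin{equation}\label{eq:angles}
\|(I-P^{(0)}_{-1})S_{-1}\|\le\sqrt d\,\epsilon,\qquad\|(I-S_{-1})V_1\|_\F\le\omega/\delta_1 .
\end{equation}

We next bound $\omega$. If $t_k^2\ge\tau_k$, then $w_k\delta_k^2\le7r_kt_k^2\le7\epsilon^2\xi^2$. Otherwise $\delta_k^2\le7\tau_k$, and for large $C_2$ at most $n_k$ indices $j\le r_k$ have $\sigma_j(X_k)<2\delta_k/\epsilon$. By Mirsky's inequality, at most $\epsilon^2\xi^2/\delta_k^2$ indices have $|\sigma_j(X_k)-\sigma_j(A_k)|\ge\delta_k/\epsilon$. So $w_k\le n_k+\epsilon^2\xi^2/\delta_k^2$ in this case. Altogether,
\begin{equation}\label{eq:omega}
\omega^2\le7d\epsilon^2\xi^2+7\sum_kn_k\tau_k .
\end{equation}

\noindent\textbf{Step 3.} Let $B=(I-\widehat P_1)X_1$ and $\alpha_k=\|(I-\widehat P_k)A_k\|_\F$. The row space of $A_1$ is spanned by $V_1$ and at most $w_1$ further orthonormal vectors. Step~1 therefore gives $\alpha_1\le\omega+\|BV_1\|_\F$. Write
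\[
BV_1=BP^{(0)}_{-1}V_1+B(I-P^{(0)}_{-1})S_{-1}V_1+B(I-P^{(0)}_{-1})(I-S_{-1})V_1 .
\]
By \eqref{eq:first} and \eqref{eq:angles}, the third term has Frobenius norm at most $\omega$. The second has Frobenius norm at most $\sqrt d\,\epsilon\|B\|_\F\le\sqrt d\,\epsilon(\alpha_1+\xi)$.

For the first term, note that $\sum_{i\le r_1}\sigma_i^2(Z_1P^{(0)}_{-1})\le\zeta^2$. Weyl's inequality gives $\sigma_{R_1+i}(Y_1P^{(0)}_{-1})\le t_1+\sigma_i(Z_1P^{(0)}_{-1})$. Thus
\[
\|BP^{(0)}_{-1}V_1\|_\F\le\|(I-P_1^{(1)})Y_1P^{(0)}_{-1}V_1\|_\F+\zeta\le\sqrt{r_1}\,t_1+2\zeta\le\epsilon\xi+2\zeta .
\]
As $\sqrt d\,\epsilon\le1/2$, we obtain $\alpha_1\le4(\omega+\zeta+\sqrt d\,\epsilon\xi)$. The same bound holds for every $\alpha_k$.

\medskip\noindent\textbf{Step 4.} With $\widehat P=\bigotimes_k\widehat P_k$, we have $\widetilde X-X^*=\widehat PZ-(I-\widehat P)(X^*-A)-(I-\widehat P)A$. So $\|\widetilde X-X^*\|_\F\le\zeta+\xi+\sum_k\alpha_k$. The theorem follows from Step~3, \eqref{eq:omega} and $n_kp_k\le R_kp_k$.
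\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:both}]
In the proof of Theorem~\ref{thm:main}, the new direction gives $b\ge\|x\|_\F^2-\|X^*-\widetilde X\|_\F^2$. Use this in place of \eqref{eq:b}, and repeat Steps~3 and~4 with $\|X^*-\widetilde X\|_\F^2$ in place of $\xi_\br^2$ and $p$ in place of $\psi(\br)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We plant a low-rank tensor and add a diffuse tensor that hides its effect on any $j$ modes. This is in the spirit of the quiet planting of \citet{BKW}.

\medskip\noindent\textbf{Step 1.} Let $P_1,\dots,P_d$ be independent uniform projections of rank $r$, and let $\alpha=r/p$. For $\Omega\subseteq\{1,\dots,d\}$, let $B_\Omega$ be the Kronecker product whose $k$th factor is $P_k-\alpha I$ if $k\in\Omega$ and $\alpha I$ otherwise. Then $\bigotimes_kP_k=B_{\le}+B_{>}$, where $B_\le$ and $B_>$ are the sums of $B_\Omega$ over $|\Omega|\le j$ and over $|\Omega|>j$. Put
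\[
\vartheta=T/r^d,\qquad\rho=2^d\vartheta\alpha^{d-j}\ge\vartheta\|B_\le\| .
\]
Under both laws $Y=X^*+Z$, with $Z$ an independent standard Gaussian tensor. Under $\PP_0$, let $X^*\sim\mathcal N(0,\rho I)$. Under $\PP_1$, given the projections, let $X^*$ be centered Gaussian with covariance
\[
\rho I+\vartheta B_>=\vartheta\bigotimes_kP_k+(\rho I-\vartheta B_\le)\succeq\vartheta\bigotimes_kP_k .
\]

\noindent\textbf{Step 2.} We prove (b). Split $Y$ into conditionally independent copies $Y^\pm$ of $X^*$ with variance $2$. Compute $\widehat X$ from $Y^+$, let $u=\widehat X/\|\widehat X\|_\F$ (or $u=0$ if $\widehat X=0$), and reject $\PP_0$ if $\ip{Y^-}u\ge\sqrt T/4$.

Under $\PP_0$, given $Y^+$, the tensor $Y^-$ has mean $\rho Y^+/(2+\rho)$ and covariance at most $4I$. Hence
\[
\E_0\ip{Y^-}u^2\le\rho^2p^d+4=4^dT^2r^{-2j}p^{2j-d}+4=o(T),
\]
and the rejection probability tends to zero.

Under $\PP_1$, $\|(\bigotimes_kP_k)X^*\|_\F^2$ stochastically dominates $\vartheta\chi^2_{r^d}$. So $\|X^*\|_\F^2-\xi_{(r,\dots,r)}^2\ge T/2$ with probability tending to one. The hypothesis with $\kappa^2=2$ then gives $2\ip{X^*}{\widehat X}-\|\widehat X\|_\F^2\ge T/4$ with probability tending to one. This implies $\ip{X^*}u\ge\sqrt T/2$, so the rejection probability tends to one.

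\medskip\noindent\textbf{Step 3.} We turn to (a). After $Y$ is divided by $\sqrt{1+\rho}$, the null is $\mathcal N(0,I)$, and $\PP_1$ is a mixture of the laws $\mathcal N(0,I+\Delta)$ with $\Delta=\vartheta B_>/(1+\rho)$. Primes will denote independent copies. The Hermite coefficients of $\mathcal N(0,I+\Delta)$ vanish in odd degree, and in degree $2n$ they are homogeneous polynomials of degree $n$ in $\Delta$. Let $c_n$ be the inner product of the degree-$2n$ coefficient vectors for $\Delta$ and $\Delta'$, in the orthonormal Hermite basis. Then
\begin{equation}\label{eq:gen}
\sum_nc_nz^n=\det(I-z\Delta\Delta')^{-1/2}=\exp\Big(\sum_{l\ge1}\frac{z^l}{2l}\tr\{(\Delta\Delta')^l\}\Big).
\end{equation}
For small $\Delta,\Delta'$ this is the Gaussian integral of the product of two likelihood ratios. By homogeneity it holds for all $\Delta,\Delta'$ as a formal series. The supremum of $(\E_1f)^2/\E_0f^2$ in (a) equals $\sum_{2n\le p^{\delta/d}}\E c_n$.

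\medskip\noindent\textbf{Step 4.} Let $b_k=\max\{\alpha,\|P_k'P_kP_k'\|\}\le1$. Consider a product of $2l$ factors taken alternately from $\{P_k,\alpha I\}$ and $\{P_k',\alpha I\}$. We claim that its trace lies in $[0,rb_k^l]$. If all factors are scalar, the trace is $r\alpha^{2l-1}$. Otherwise, suppose that $i$ factors are scalar. Deleting one factor from a cyclic word removes at most two alternations. So the trace is $\alpha^i\tr\{(P_kP_k')^n\}$ for some $n\ge l-i$, where the last trace is read as $r$ if $n=0$. This lies in $[0,rb_k^{i+n}]$, which proves the claim.

The matrix $B_>$ is a linear combination of Kronecker products with $k$th factor in $\{P_k,\alpha I\}$, and the absolute values of its coefficients sum to at most $3^d$. Hence $|\tr\{(\Delta\Delta')^l\}|\le r^d(9^d\vartheta^2\prod_kb_k)^l$. Put
\[
\zeta=|\tr(\Delta\Delta')|+9^d\vartheta^2r^{d/2}\prod_kb_k .
\]
Then $|\tr\{(\Delta\Delta')^l\}|\le\zeta^l$ for all $l\ge1$. Comparing \eqref{eq:gen} with the series of $(1-z\zeta)^{-1/2}$ gives $|c_n|\le\zeta^n$.

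\medskip\noindent\textbf{Step 5.} Let $g_k=\ip{P_k}{P_k'-\alpha I}$. The matrices $P_k-\alpha I$ and $P_k'-\alpha I$ have trace zero, so
\[
\tr(B_>B_>')=\sum_{|\Omega|>j}(\alpha r)^{d-|\Omega|}\prod_{k\in\Omega}g_k .
\]
Realize $P_k$ as the projection onto the range of a standard Gaussian $G\in\R^{p\times r}$, so that $\E[GG^\top\mid P_k]=pP_k$. Given $P_k'$, the quadratic form $\ip{GG^\top}{P_k'-\alpha I}$ is centered with variance at most $2r^2$. Jensen's inequality and Gaussian hypercontractivity give $\|g_k\|_{L^n}\le Cn\alpha$. Similarly, $\|P_k'G\|^2$ has $L^n$ norm at most $C(r+n)$, so $\|b_k\|_{L^n}\le Cn\alpha$. By independence of the modes, for $1\le n\le p^{\delta/d}$,
\[
\|\zeta\|_{L^n}\le C_dn^d\vartheta^2\alpha^d(r^{d-j-1}+r^{d/2})=C_dn^dT^2p^{-d}(r^{-j-1}+r^{-d/2})\le C_dp^{-\delta}.
\]
The sum at the end of Step~3 is thus at most $1+\sum_{n\ge1}(C_dp^{-\delta})^n=1+o(1)$.
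\end{proof}

\section{Analysis of the filter search}\label{app:filter}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Put $T=\|x\|_\br^2$. If $T\ge N$, then $\val_x(I_N)\ge T/2$ and we are done. Otherwise, consider the run with the value $\lambda\in(T/32,T/16]$. This value is on the grid, and $\lambda\ge r_1r_2r_3$.

The weight $Q$ used in round $t$ depends only on the copies of earlier rounds. So, with probability at least $1-5(m+1)e^{-2p}$, the conclusions of Lemma~\ref{lem:dev} hold in every round that is reached with $\|Q\|_\F\le q$. We work on this event and suppose, for a contradiction, that
\begin{equation}\label{eq:novalue}
\val_x(W)<\gamma T\quad\text{for all }W\in\mathcal W .
\end{equation}
We show that the weights then shrink geometrically while still covering a low-rank component with energy at least $T/2$. In the last round this will be impossible.

\medskip\noindent\textbf{Step 1: the invariant.} Let $a_t=192\cdot2^{t/2}p$, and define
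\[
u_t=a_t2^{m-t}\sqrt{r_1r_2r_3},\quad v_t=2^{t-m}\gamma T,\quad\eta_t=80(\sqrt{u_t}+\sqrt{v_t})^2,\quad\ell_t=2\sqrt{2\eta_tT}+2\eta_t .
\]
Since $2^m\le2\sqrt{p_3/r_3}$, we have $u_t\le384\cdot2^{-t/2}\psi(\br)$. Summing two geometric series, and taking $C_1$ large, we get
\begin{equation}\label{eq:sum}
\sum_{t=0}^m\sqrt{\eta_t}\le C\sqrt{\psi(\br)}+31\sqrt{\gamma T}\le\frac{\sqrt T}{20},\qquad\text{hence}\qquad\sum_{t=0}^m\ell_t\le\frac T4 .
\end{equation}
In the rest of the proof, a projection on mode $k$ always has rank at most $r_k$. Define
\[
\Phi(P_1,P_2,P_3)=\|(P_1\otimes P_2\otimes P_3)x\|_\F^2-2\lambda\Big(\frac{\tr P_1}{r_1}+\frac{\tr P_3}{r_3}\Big).
\]
Both $\Phi$ and $\eta_t$ are unchanged when modes $1$ and $3$ are exchanged. In each round we may therefore call the mode that carries $Q$ mode $3$, as the algorithm does.

We prove by induction that every round $t\le m$ is reached, and that at its start there are projections $P_1,P_2,P_3$ with
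\begin{equation}\label{eq:inv}
\|Q\|_\F\le q,\qquad P_3\preceq2Q,\qquad\Phi(P_1,P_2,P_3)\ge\frac{3T}4-\sum_{i<t}\ell_i .
\end{equation}
For $t=0$ we have $Q=I$ and $q^2\ge p_3$, and projections attaining $\|x\|_\br$ give $\Phi\ge T-4\lambda\ge3T/4$. Assume now that \eqref{eq:inv} holds in round $t$.

\medskip\noindent\textbf{Step 2: the fit is accurate on products of projections.} Let $H=\M_3(x)^\top Q\M_3(x)\succeq0$, so that $\ip HL=\ip x{(L\otimes Q)x}$ for every matrix $L$ on $\R^{p_1}\otimes\R^{p_2}$. By Lemma~\ref{lem:dev}(ii), $H\in\mathcal K$. Thus the closed convex set $\mathcal K$ is nonempty, and the coercive function $\tr\phi_\mu$ has a minimizer $\widetilde H$ on it.

If $\ip x{Wx}\ge\|W\|_\F^2$, then $\val_x(W)\ge\ip x{Wx}/2$. So \eqref{eq:novalue} implies $\ip x{Wx}\le\|W\|_\F^2+2\gamma T$ for all $W\in\mathcal W$. The filter built from $\Pi_k$ has $\|W\|_\F^2\le r_kpq^2\le r_k\theta$, which gives $\ip{\Pi_k}{\Gamma_k(x)}\le r_k\theta+2\gamma T$. By Lemma~\ref{lem:dev}(i), every projection $P$ on mode $k\in\{1,2\}$ satisfies
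\[
\|PG_k^{1/2}\|_\F^2\le\ip{\Pi_k}{G_k}\le5(r_k+\gamma T/\theta).
\]
Both $H$ and $\widetilde H$ satisfy \eqref{eq:Kset}. Hence, for all projections $P,P'$ on modes $1,2$,
\begin{align}
|\ip{H-\widetilde H}{P\otimes P'}|&\le80aq\big(\sqrt{r_1}+\sqrt{\gamma T/\theta}\big)\big(\sqrt{r_2}+\sqrt{\gamma T/\theta}\big)\notag\\
&\le80\Big(u_t+2\sqrt{a\gamma T\max\nolimits_kr_k}+\gamma T/q\Big)\le\eta_t .\label{eq:acc}
\end{align}
The last step uses $q\ge2^{m-t}$ and admissibility, which gives $a\gamma T\max_kr_k\le u_tv_t$.

\medskip\noindent\textbf{Step 3: the fit is small.} We have $0\preceq M\preceq I$, $S\succeq0$ and $MS=S$. Put
\[
\widetilde s=\ip M{\widetilde H}=\mu\|M\|_\F^2+\tr S,\qquad s=\ip MH=\ip x{(M\otimes Q)x}.
\]
The gradient of $\tr\phi_\mu$ at $\widetilde H$ is $M$. Since $H\in\mathcal K$, first-order optimality gives $s\ge\widetilde s$. In particular $\|M\otimes Q\|_\F^2\le q^2s/\mu$, so $\val_x(M\otimes Q)\ge\widetilde s/(1+q^2/\mu)$. Moreover $q^2/\mu=4^{m-t}r_1r_2r_3/\lambda\le4^{m-t}$. By \eqref{eq:novalue},
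\begin{equation}\label{eq:small}
\widetilde s\le2\cdot4^{m-t}\gamma T .
\end{equation}

\noindent\textbf{Step 4: the next weight is small.} The next weight is $Q'=f(D/\nu)$, where $f(u)=u/(1+u)$. On $[0,\infty)$, $f$ is $1$-Lipschitz and $f(u)^2\le u$. Since $\nu=\mu r_2$, we have $\|D-\tr_2S\|_\F^2=\mu^2r_2\|M\|_\F^2=\nu\mu\|M\|_\F^2$. The Hoffman--Wielandt inequality gives
\[
\|Q'\|_\F\le\|f(\tr_2S/\nu)\|_\F+\frac{\|D-\tr_2S\|_\F}\nu\le\sqrt{\frac{\tr S}\nu}+\sqrt{\frac{\mu\|M\|_\F^2}\nu}\le\sqrt{\frac{2\widetilde s}\nu}.
\]
By \eqref{eq:small} and $T<32\lambda$, we get $\|Q'\|_\F^2\le128\gamma\,4^{m-t}r_1\le4^{m-t-1}r_1$. If $t<m$, the right side is the value of $q^2$ in the next round.

\medskip\noindent\textbf{Step 5: the next weight covers a component.} Take the projections from \eqref{eq:inv}, and let $K=\M_1(x)(P_2\otimes P_3)\M_1(x)^\top$. For every projection $P$ on mode $1$ we have $\ip PK\le T$. Using in turn $P_3\preceq2Q$, \eqref{eq:acc}, and Lemma~\ref{lem:KS} with $\widetilde H=\mu M+S$, we also have
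\[
\ip PK\le2\ip H{P\otimes P_2}\le2\ip{\widetilde H}{P\otimes P_2}+2\eta_t\le\ip P{2D}+2\eta_t .
\]
Apply Lemma~\ref{lem:round} with $(2D,2\nu,2\eta_t)$ in place of $(D,\nu,\eta)$. It gives a projection $P_1'$ on mode $1$ with
\[
\nu P_1'\preceq D,\qquad\ip{P_1'}{K-2\nu I}\ge\ip{P_1}{K-2\nu I}-\ell_t .
\]
The second relation says that $\Phi(P_1',P_2,P_3)\ge\Phi(P_1,P_2,P_3)-\ell_t$. The first implies
\[
Q'=I-(I+D/\nu)^{-1}\succeq I-(I+P_1')^{-1}=P_1'/2 .
\]
With Step~4, this proves \eqref{eq:inv} for round $t+1$ when $t<m$, and the induction is complete.

\medskip\noindent\textbf{Step 6: the last round.} In round $m$, \eqref{eq:sum} and \eqref{eq:inv} give
\[
\ip H{P_1\otimes P_2}\ge\tfrac12\|(P_1\otimes P_2\otimes P_3)x\|_\F^2\ge T/4 .
\]
On the other hand $\widetilde H\preceq\mu I+S$, so \eqref{eq:sum}, \eqref{eq:acc} and \eqref{eq:small} give
\[
\ip H{P_1\otimes P_2}\le\eta_m+\mu r_1r_2+\tr S\le\frac T{400}+\frac T{16}+2\gamma T<\frac T4 .
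\]
This contradiction shows that \eqref{eq:novalue} is false.
\end{proof}

\section{Auxiliary results}
\subsection{Deviation bounds}

\begin{lemma}\label{lem:split}
Let $y$ be a copy of $x$ with variance $v$, and let $\sum_{i=1}^n1/v_i\le1/v$. Independent copies of $x$ with variances $v_1,\dots,v_n$ can be generated from $y$ without knowing $x$.
\end{lemma}
\begin{proof}
After adding noise to $y$, we may assume that $\sum_iv/v_i=1$. Draw independent $g_i\sim\mathcal N(0,v_iI)$ and put $y_i=y+g_i-\sum_l(v/v_l)g_l$. These tensors are jointly Gaussian with mean $x$, and $\operatorname{Cov}(y_i,y_j)=(v+v_i\delta_{ij}-2v+v)I=v_i\delta_{ij}I$.
\end{proof}

\begin{lemma}\label{lem:HT}
Let $Z_l$ be independent standard Gaussian $p_1\times p_2$ matrices with $p_1,p_2\le p$. Let $L_l$ be fixed real $p_1\times p_2$ matrices with $\sum_lL_lL_l^\top\preceq\theta I$ and $\sum_lL_l^\top L_l\preceq\theta I$. Then $\|\sum_lZ_l\otimes L_l\|^2\le24p\theta$ with probability at least $1-e^{-2p}$.
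\end{lemma}
\begin{proof}
By padding and scaling, assume that $p_1=p_2=p$ and $\theta=1$. Let $\Xi_l$ be independent $p\times p$ matrices with i.i.d.\ complex Gaussian entries of variance $1/p$, and let $\Sigma=\sum_l\Xi_l\otimes L_l$. Theorem~3.3 of \citet{HT}, in the form stated by \citet[Remark~4.6]{Pis}, says that
\[
\E\exp(t\|\Sigma\|^2)\le p^2\exp(4t+4t^2/p)\qquad\text{for }0\le t\le p/2 .
\]
With $t=p/2$, this gives $\PP(\|\Sigma\|^2>12)\le p^2e^{-3p}\le e^{-2p}$. The entrywise real part of $\sqrt{2p}\,\Sigma$ has the law of $\sum_lZ_l\otimes L_l$, and taking real parts does not increase the norm.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $y,y'$ be independent copies of $x$ with variance $\varsigma^2$. Fix $0\preceq Q\preceq I$ and $q\ge\max\{1,\|Q\|_\F\}$. Let $a=24\varsigma^2p$ and use the notation \eqref{eq:G}. With probability at least $1-5e^{-2p}$:
\begin{enumerate}[label=(\roman*)]
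\item $\Gamma_k(y)\preceq2\Gamma_k(x)+2\theta I$ for $k=1,2$;
\item for all symmetric $A,B$, with $W=A\otimes B\otimes Q$,
\[
|\ip{y'}{Wy}-\ip x{Wx}|\le7aq\,\|AG_1^{1/2}\|_\F\|BG_2^{1/2}\|_\F .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y=x+\varsigma Z$ and $y'=x+\varsigma Z'$.

\medskip\noindent\textbf{Step 1.} The matrix $\M_k(Z\times_3Q)$ is a standard Gaussian matrix with $p_k$ rows times a fixed matrix of operator norm at most $1$ and Frobenius norm at most $\sqrt p\,q$. By the Gordon--Chevet inequality, its expected norm is at most $\sqrt p+\sqrt p\,q$. By Gaussian concentration, its norm exceeds $4\sqrt p\,q$ with probability at most $e^{-2p}$. Thus $\Gamma_k(\varsigma Z)\preceq\theta I$ for $k=1,2$, outside an event of probability $2e^{-2p}$. Since $\Gamma_k(w\pm w')\preceq2\Gamma_k(w)+2\Gamma_k(w')$, we obtain (i) and also
\begin{equation}\label{eq:3G}
I+\Gamma_k(x)/\theta\preceq3G_k .
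\end{equation}

\noindent\textbf{Step 2.} Fix a tensor $w$ and matrices $F_k\succeq I$ with $\Gamma_k(w)\preceq\theta F_k$ for $k=1,2$. Let $L_l$ and $Z_l$ be the $p_1\times p_2$ slices of $(F_1^{-1/2}\otimes F_2^{-1/2}\otimes Q)w$ and of $Z$. Then $\sum_lL_lL_l^\top\preceq F_1^{-1/2}\Gamma_1(w)F_1^{-1/2}\preceq\theta I$, and likewise $\sum_lL_l^\top L_l\preceq\theta I$. With row-wise vectorization,
\[
\ip Z{Ww}=\operatorname{vec}(AF_1^{1/2})^\top\Big(\sum_lZ_l\otimes L_l\Big)\operatorname{vec}(BF_2^{1/2}).
\]
Note that $\varsigma\sqrt{24p\theta}=aq$. By Lemma~\ref{lem:HT}, outside an event of probability $e^{-2p}$,
\begin{equation}\label{eq:cross}
|\ip{\varsigma Z}{Ww}|\le aq\,\|AF_1^{1/2}\|_\F\|BF_2^{1/2}\|_\F\quad\text{for all }A,B .
\end{equation}

\noindent\textbf{Step 3.} As $W$ is symmetric, the difference in (ii) equals $\ip{\varsigma Z}{Wx}+\ip{\varsigma Z'}{Wx}+\ip{\varsigma Z'}{W\varsigma Z}$. For the first two terms, apply \eqref{eq:cross} with $w=x$ and $F_k=I+\Gamma_k(x)/\theta$, and then use \eqref{eq:3G}. For the third, condition on a $Z$ in the event of Step~1, and apply \eqref{eq:cross} to $Z'$ with $w=\varsigma Z$ and $F_k=I\preceq G_k$. The three constants add up to $3+3+1=7$.
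\end{proof}

\begin{lemma}\label{lem:sub}
Let $Y=X^*+Z$, where the entries of $Z$ are i.i.d.\ with mean zero, variance $v$ and $\psi_2$-norm at most $\kappa$. Write $X_k,Y_k,Z_k$ for the unfoldings, fix a rank vector $\bs$, and let $\tau_k=C\kappa^2(\sqrt N+p_k)$ with $C$ large. With probability at least $1-C_de^{-p_{\min}}$, we have $\|Z\|_\bs\le C_d\kappa\sqrt{\df(\bs)}$ and, for every $k$,
\begin{equation}\label{eq:gram}
\tfrac12X_kX_k^\top-\tau_kI\preceq Y_kY_k^\top-(vN/p_k)I\preceq\tfrac32X_kX_k^\top+\tau_kI .
\end{equation}
\end{lemma}
\begin{proof}
The unit sphere of $\mathcal T_\bs$ has a $t$-net of size at most $(3(d+1)/t)^{\df(\bs)}$ \citep{RSS}. The tail form of Dudley's inequality \citep{Ver} then bounds $\|Z\|_\bs$ as claimed, outside an event of probability $2e^{-\df(\bs)}$.

Let $V$ be an orthonormal basis of the row space of $X_k$; it has at most $p_k$ columns. The standard norm and covariance bounds for sub-Gaussian matrices \citep[Chapter~4]{Ver} give, with probability at least $1-Ce^{-p_k}$,
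\[
\|Z_kZ_k^\top-(vN/p_k)I\|\le\tau_k/2,\qquad\|Z_kV\|^2\le\tau_k/4 .
\]
For a unit vector $u$, the cross term satisfies $2|\ip{X_k^\top u}{Z_k^\top u}|\le\frac12\|X_k^\top u\|^2+2\|Z_kV\|^2$. Expanding $\|Y_k^\top u\|^2$ proves \eqref{eq:gram}.
\end{proof}

\subsection{Matrix perturbation bounds}
The first lemma is a form of the Kadison--Schwarz inequality. The second uses Douglas's factorization argument.

\begin{lemma}\label{lem:KS}
Let $M,S\succeq0$ act on $\R^{p_1}\otimes\R^{p_2}$. Let $P\succeq0$ act on $\R^{p_1}$, and let $P_2$ be a projection on $\R^{p_2}$ of rank at most $r_2$. Then
\[
\ip M{P\otimes P_2}\le\sqrt{r_2}\,\ip P{\{\tr_2(M^2)\}^{1/2}},\qquad\ip S{P\otimes P_2}\le\ip P{\tr_2S}.
\]
\end{lemma}
\begin{proof}
The second bound follows from $P_2\preceq I$. For the first, let $(v_i)$ be an orthonormal basis of the range of $P_2$. Put $J_i=I\otimes v_i$ and $E=\sum_iJ_i^\top MJ_i$, so that $\ip M{P\otimes P_2}=\ip PE$. For every $u$,
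\[
\|Eu\|^2\le r_2\sum_i\|MJ_iu\|^2\le r_2\,u^\top\tr_2(M^2)\,u .
\]
So $E^2\preceq r_2\tr_2(M^2)$. The claim follows because the square root is operator monotone.
\end{proof}

\begin{lemma}\label{lem:round}
Let $K,D\succeq0$ and $\nu>0$. Suppose that $\ip PK\le T$ and $\ip P{K-D}\le\eta$ for all projections $P$ of rank at most $r$. Then there is a projection $P'$ of rank at most $r$ such that $\nu P'\preceq D$ and, for all such $P$,
\[
\ip{P'}{K-\nu I}\ge\ip P{K-\nu I}-2\sqrt{\eta T}-\eta .
\]
\end{lemma}
\begin{proof}
Let $E$ be the positive part of $K-D$. Its $r$ largest eigenvalues sum to at most $\eta$. Let $LL^\top$ be a best rank-$r$ approximation of $K$, where $L$ has $r$ columns. Then $\|L\|_\F^2\le T$ and $LL^\top\preceq K\preceq D+E$.

Using the pseudoinverse, put $B_1=D^{1/2}(D+E)^\dagger L$ and $B_2=E^{1/2}(D+E)^\dagger L$. Then $L=D^{1/2}B_1+E^{1/2}B_2$ and $B_1^\top B_1+B_2^\top B_2=L^\top(D+E)^\dagger L\preceq I$. With $L'=D^{1/2}B_1$ and $K'=L'L'^\top$, it follows that
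\[
K'\preceq D,\qquad\|L-L'\|_\F^2=\ip E{B_2B_2^\top}\le\eta .
\]
So $LL^\top-K'$ has nuclear norm at most $\|L-L'\|_\F(\|L\|_\F+\|L'\|_\F)\le2\sqrt{\eta T}+\eta$.

Let $P'$ and $\bar P$ be the spectral projections of $K'$ and $LL^\top$ for the interval $[\nu,\infty)$. Then $P'$ has rank at most $r$, and $\nu P'\preceq K'\preceq D$. Since $\ip{P'-\bar P}{K'-\nu I}\ge0$ and $\|P'-\bar P\|\le1$,
\[
\ip{P'}{K-\nu I}\ge\ip{P'}{LL^\top-\nu I}\ge\ip{\bar P}{LL^\top-\nu I}-2\sqrt{\eta T}-\eta .
\]
By Ky Fan's maximum principle, $\ip{\bar P}{LL^\top-\nu I}$ is the maximum of $\ip P{K-\nu I}$ over projections of rank at most $r$.
\end{proof}

\end{document}
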